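# A 56/55 Hardness Bound for Graphic $s$–$t$ Path TSP on Subcubic Graphs, Assuming NP ≠ RP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hwang recently gave a $(5/4+O(1/n))$-approximation for graphic $s$–$t$ path TSP on simple 2-connected cubic graphs. We limit how far this can be improved. Unless NP = RP, no polynomial-time algorithm achieves ratio $56/55$ on simple 2-connected subcubic graphs, $82/81$ on simple 2-connected cubic graphs, or $155/154$ on simple 3-edge-connected cubic graphs. These bounds hold for adjacent terminals and for tours.

The previous bounds, for tours and assuming P ≠ NP, were $685/684$ on subcubic graphs and $1153/1152$ on cubic graphs. Under that weaker assumption we obtain $307/306$ and $463/462$. We also observe that the asymptotic path Held–Karp gap on simple 2-connected cubic graphs is exactly $5/4$.

## 1 Introduction

Given a connected unweighted graph $G$ on $n$ vertices and distinct vertices $s,t$, graphic path TSP asks for the least length $\mathrm{OPT}(G,s,t)$ of a walk from $s$ to $t$ through all vertices. We write $\mathrm{tsp}(G)$ for the least length of a closed such walk.

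**Hwang's Theorem.** Building on Wigal, Yoo, and Yu [WYY], Hwang [Hw] proved that $\mathrm{OPT}(G,s,t)\le(5n+n_2)/4$ when $G$ is simple, 2-connected and subcubic, with $n_2$ vertices of degree 2. The proof is algorithmic, and in the cubic case it gives approximation ratio $5/4+O(1/n)$. The coefficient $5/4$ is optimal as a bound on walk length. This does not prevent an algorithm from coming much closer to $\mathrm{OPT}$.

**Our Result.** We prove hardness of approximation on each of the three graph classes studied in [Hw].

**Theorem 1 (Hardness of approximation).** *Unless NP = RP, no polynomial-time algorithm, even a randomized one, approximates $\mathrm{OPT}(G,s,t)$ within*

- *(a) $56/55$ on simple 2-connected subcubic graphs;*
- *(b) $82/81$ on simple 2-connected cubic graphs;*
- *(c) $155/154$ on simple 3-edge-connected cubic graphs.*

*This holds even when $st\in E(G)$, and it also holds for $\mathrm{tsp}(G)$.*

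The reduction is randomized. A deterministic variant gives smaller constants.

**Theorem 2 (Deterministic form).** *Unless P = NP, no deterministic polynomial-time algorithm achieves ratio $307/306$ on class (a) or $463/462$ on class (b), either for adjacent terminals or for tours.*

**Related Work.** The closest earlier result is due to Karpinski and Schmied [KS]. They proved NP-hardness for tours below $685/684$ on subcubic graphs and below $1153/1152$ on cubic graphs. Their construction extends their $535/534$ bound for $(1,2)$-TSP, whose reduction was recently revisited in [LSZ]. For arbitrary metrics, NP-hardness is known below $123/122$ [KLS], $117/116$ [CC], and $111/110$ [NRT]. The constants in Theorem 1(a,b) exceed all of these, under a stronger complexity assumption. We know of no earlier explicit bound for class (c).

Several of our ingredients are borrowed. Our basic gadget is a version of the standard parity gadget (see [PY, EK, KS]) with longer rungs. Diamonds are used to make it cubic in [KS], and the four signed copies of an equation appear in [KLS]. Randomized degree reduction analysed by a union bound goes back to Trevisan [Tr]. Lukoťka and Mazák [LM] used pieces of the Petersen graph to force long tours in 3-connected graphs.

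**Proof Idea.** We reduce from linear equations modulo 2. The reductions cited above keep the occurrences of a variable consistent with an amplifier, which accounts for most of the tour length. The proof of Theorem 1 uses no amplifier. A variable becomes a collection of chains of parity gadgets, and each gadget serves two occurrences. An equation becomes a single vertex, since a closed walk already has even degree there.

We attach the chains to the equation vertices at random. A walk can traverse a chain inconsistently, but a $2\times2$ transfer matrix shows that there are few cheap ways to do so. If the system is far from satisfiable, then with high probability none of them has even degree at every equation vertex.

**An Exact Integrality Gap.** Let $\mathrm{LP}(G,s,t)$ be the path Held–Karp value. Hwang places its asymptotic gap on 3-edge-connected cubic graphs in $[9/8,5/4]$. For 2-connected cubic graphs, an elementary adaptation of the standard cycle example determines the gap.

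**Theorem 3.** *For every $n=8r$ with $r\ge2$, some simple 2-connected cubic graph on $n$ vertices has terminals with $\mathrm{OPT}\ge5n/4-3$ and $\mathrm{LP}\le n$. Hence the asymptotic gap on this class is $5/4$.*

## 2 Preliminaries

An *even cover* of a subcubic graph is a spanning subgraph $F$ whose components are cycles and isolated vertices. Its *excess* $\mathrm{exc}(F)$ counts 2 for each cycle and 1 for each isolated vertex. Every connected subcubic graph satisfies
$$\mathrm{tsp}(G)=n-2+\min_F\mathrm{exc}(F) \tag{1}$$
([DKM]; see [WYY, Prop. 1.2]). If $st$ is an edge, adding one copy of it turns a spanning closed walk into a spanning $s$–$t$ walk, and conversely. Therefore
$$|\mathrm{OPT}(G,s,t)-\mathrm{tsp}(G)|\le1. \tag{2}$$

An even cover contains an even number of edges of every cut. The *local excess* of a vertex set $X$ is the contribution of the components of $F$ contained in $X$. It is at least 2 if $|X|\ge2$ and no edge of $F$ leaves $X$.

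A *system* consists of $m$ equations $x_1+x_2+x_3=b$ over $\mathbb F_2$, each on three distinct variables. Let $d_x\ge1$ be the number of equations containing $x$.

**Theorem 4 (Håstad [Hå]; see [KLS, Thm. 2] for this form).** *For every sufficiently small $\varepsilon>0$ there is a constant $B_\varepsilon$ such that the following cases are NP-hard to distinguish for systems with all $d_x\le B_\varepsilon$.*

- *Yes: some assignment violates at most $\varepsilon m$ equations.*
- *No: every assignment violates at least $(1/2-\varepsilon)m$ equations.*

Throughout, $k$ is a large constant integer and $\varepsilon=k^{-2}$. In Section 3, asymptotic notation refers to $k\to\infty$ and is uniform over all systems.

## 3 The Hardness Theorem

### 3.1 Three Switches

Each of our gadgets, called *switches*, is built from the following ladder with four boundary edges.

```
left port ── u1 ── u2 ── u3 ── right port
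             │     │     │
left link ── v1 ── v2 ── v3 ── right link
```

To *pad* an edge, we either subdivide it twice or insert a diamond ($K_4$ minus an edge, attached at its two vertices of degree 2). A padded edge can be traversed by a path covering its interior. An even cover contains both of its end edges or neither. In the latter case the padded edge is *unused*, and its interior has local excess at least 2.

The switch $S_{12}$ has all three rungs padded by subdivision. The switch $S_{18}$ has all three padded by diamonds. Subscripts give the number of vertices.

For the third switch, let $B$ be the Petersen graph with two adjacent vertices deleted. Its four vertices of degree 2 form two *pairs*, one for each deleted vertex. We use three facts.

- (B1) Each pair is joined by a Hamilton path of $B$, because the Petersen graph minus a vertex is Hamiltonian.
- (B2) One or two disjoint paths, each running from one pair to the other, cannot cover $B$. Otherwise the Petersen graph would be Hamiltonian.
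- (B3) $B$ is $K_4$ with the edges of a 4-cycle subdivided once.

Form $Q$ from two copies $B_1,B_2$ of $B$ and two edges $p_1q_1,p_2q_2$. Match $\{p_i,q_i\}$ to one pair of $B_i$, and match the remaining pairs of $B_1$ and $B_2$ to each other. To obtain $S_{30}$, delete the two outer rungs of the ladder and attach $Q$ by the edges $u_1p_1,v_1q_1,u_3p_2,v_3q_2$. Then expand $u_2$ and $v_2$ into triangles.

A *state* of a switch is an even subset of its boundary edges. We assign the following costs.

| State | $S_{12},S_{18}$ | $S_{30}$ |
|---|---|---|
| a port and the link at the opposite end (*good*) | 0 | 0 |
| a port and the link at the same end | 2 | 2 |
| the two ports, or the two links | 3 | 2 |
| all four edges | 2 | 2 |
| no edge | 4 | 2 |

**Lemma 5 (Switch costs).** *Each of the two good states is realised by a path covering the switch. In any even cover, the local excess of a switch is at least the cost of its state.*

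*Proof.* For the first claim, zigzag through all three rungs. In $S_{30}$, the outer rungs are replaced by the paths $u_1p_1\cdots q_1v_1$ and $u_3p_2\cdots q_2v_3$ supplied by (B1).

For the second claim, first consider $S_{12}$ and $S_{18}$. Let $f_0,\dots,f_3$ count the edges of $F$ in the left boundary, in $\{u_1u_2,v_1v_2\}$, in $\{u_2u_3,v_2v_3\}$, and in the right boundary. These four numbers have the same parity.

Suppose they all equal 1. If every rung is used, the state is good. If rung $i$ is unused, one of $u_i,v_i$ is isolated, so the local excess is at least 3.

Suppose they are even. Rung $i$ is then used exactly when $f_{i-1}\ne f_i$. An unused rung contributes 2. If all rungs are used, the sequence is $(2,0,2,0)$ or $(0,2,0,2)$, and the switch contains a cycle of $F$. Thus the local excess is at least 2. When $f_0=f_3=0$ it is at least 4: either two consecutive terms vanish, giving an unused rung with both ends isolated, or the sequence is $(0,2,2,0)$, giving an unused rung and a cycle.

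Now consider $S_{30}$. Say that $F$ *crosses* $B_i$ if one of its passages through $B_i$ enters at one pair and leaves at the other. By (B2), a crossed copy has local excess at least 1. We may therefore assume that some copy is not crossed.

By parity, $F$ then contains both or neither of $u_1p_1,v_1q_1$. If it contains neither, the components of $p_1$ and $q_1$ stay inside $Q$ and contribute at least 2. The same holds on the right. In the remaining case, $F$ contains a $u_1$–$v_1$ path and a $u_3$–$v_3$ path through $Q$, which act as used outer rungs.

If the middle rung is also used, the analysis above gives a good state or an internal cycle. If it is unused, either some triangle is not entered, or $(f_0,\dots,f_3)=(0,2,2,0)$ and there is an internal cycle. Each outcome other than a good state contributes at least 2. ∎

### 3.2 The Random-Wiring Construction

Fix a system and a switch $S_h$, where $h\in\{12,18,30\}$. The *literals* of a variable $x$ are $x$ and $\bar x=x+1$.

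**Checks.** For each equation $x_1+x_2+x_3=b$ and each of the four triples $\sigma\in\mathbb F_2^3$ with sum $b$, create $k$ vertices, called *checks*. Each has three *slots*, labelled by the literals $x_i+\sigma_i$. An assignment satisfies the equation exactly when an even number of these literals are true.

There are $M=4km$ checks, and each literal of $x$ labels $N_x=2kd_x$ slots. Put $N=\sum_xN_x=3M/2$.

**Chains.** For each $x$, arrange $N_x$ switches in chains of length $k$. Within a chain, the right link of each switch is the left link of the next. In odd positions, label the left port $x$ and the right port $\bar x$. In even positions, reverse the labels.

Given a value of $x$, the *canonical state* of a switch is the good state containing its true port. Consecutive canonical states agree on their common link.

**Backbone.** Let $R=N/k$ be the number of chains. Add a cycle $w_1\cdots w_{2R}$, and attach the end links of chain $i$ to $w_i$ and $w_{i+R}$. Set $s=w_1$ and $t=w_2$.

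**Wiring.** Independently for each literal, attach its ports to its slots by a uniformly random bijection.

The resulting graph $G$ has
$$n=\left(h+\tfrac23+\tfrac2k\right)N \tag{3}$$
vertices.

**Lemma 6 (Admissibility).** *For every wiring, $G$ is simple, subcubic and 2-connected. It is cubic if $h\in\{18,30\}$, and 3-edge-connected if $h=30$.*

*Proof.* Simplicity and the degrees follow from the construction. Let $H$ be $G$ without its checks. Each switch is 2-edge-connected. Contracting the switches turns $H$ into a subdivision of a Möbius ladder, and Möbius ladders are 3-edge-connected. Hence $H$ and $G$ are 2-edge-connected. For subcubic graphs this implies 2-connectivity.

Let $h=30$, and suppose that $G$ has a cut with two edges. At least three edges leave any nonempty set of checks, so the cut splits $H$. Both cut edges therefore lie in $H$, and no port is cut.

If no switch is split, the cut consists of two links of one chain and separates the switches between them from the rest of $H$. A check adjacent to one of these switches also has neighbours in other chains. So some port is cut, a contradiction.

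Thus some switch $S$ is split, and it contains both cut edges. Since $G-S$ is connected, one side $X$ of the cut lies in $S-\{u_1,v_1,u_3,v_3\}$. The cut edges are disjoint, because otherwise the third edge at their common end would be a bridge. Hence the cut splits no triangle and, by (B3), neither $B_i$. Contract these four subgraphs.

At least three edges leave any nonempty subset of $\{u_2,v_2\}$, so $X\subseteq V(Q)$. Consider the edge-disjoint paths $u_1p_1B_1B_2p_2u_3$ and $v_1q_1B_1B_2q_2v_3$. Each of them that meets $X$ contains two cut edges. So only one meets $X$, and $X$ lies in $\{p_1,p_2\}$ or in $\{q_1,q_2\}$. Then some $p_iq_i$ is a third cut edge, a contradiction. ∎

### 3.3 From an Assignment to an Even Cover

**Lemma 7 (Parity repair).** *Let $F_0$ be a spanning subgraph of $G$ with $i$ isolated vertices and $c$ components that are cycles. Suppose that only $O(\varepsilon M)$ of its odd-degree vertices lie off the backbone. Then $G$ has an even cover of excess at most $i+2c+O(N/k)$.*

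*Proof.* Every vertex is within distance $O(k)$ of the backbone. The odd-degree vertices of $F_0$ therefore lie in a connected subgraph of $G$ with $O(k\varepsilon M+N/k)=O(N/k)$ edges. That subgraph contains an edge set $J$ with exactly these odd-degree vertices.

The symmetric difference $F_0\triangle J$ is an even cover. At most $2|J|$ of its components meet $V(J)$, and all its other components are components of $F_0$. ∎

**Lemma 8 (Completeness).** *In the Yes case, with probability at least $0.9$, $G$ has an even cover of excess at most $(1/6+o(1))N$.*

*Proof.* Fix an assignment violating at most $\varepsilon m$ equations. Let $F_0$ be the spanning subgraph formed by the paths realising the canonical states, including their boundary edges. Off the backbone, only the checks of violated equations have odd degree.

An isolated vertex of $F_0$ lies on the backbone or is a check with no true literal. At most one of the four sign triples of an equation has no true literal. So there are at most $M/4+2N/k=(1/6+o(1))N$ isolated vertices.

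To count cycles, reveal the slots of the true ports one at a time. Every cycle component of $F_0$ contains a port. Just before the last of its ports is wired, it is a path ending at a check, and that port must be sent to this check. A check has at most one slot for any literal. Hence, when $j$ slots of the current literal remain, the step closes such a path with probability at most $1/j$.

Since $N_x\ge2k$, the expected number of cycle components is at most $\sum_x(1+\ln N_x)=o(N)$. Markov's inequality and Lemma 7 finish the proof. ∎

### 3.4 Counting Cheap Even Covers

A *pattern* $\omega$ assigns a state to every switch so that consecutive switches agree on their common link. The set of patterns does not depend on the wiring. Let $c(\omega)$ be the total cost of the states. Define $D_x$ so that $\omega$ uses $N_x+D_x$ of the $2N_x$ ports of $x$, and put
$$W(\omega)=c(\omega)-\tfrac12\sum_xD_x.$$
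A pattern *fits* the wiring if every check receives an even number of used ports.

An even cover $F$ induces a pattern $\omega$ that fits. Each check has degree 0 or 2 in $F$, so the number of isolated checks is
$$M-\tfrac12\Big(N+\sum_xD_x\Big)=\tfrac N6-\tfrac12\sum_xD_x.$$
Lemma 5 now gives
$$\mathrm{exc}(F)\ge N/6+W(\omega). \tag{4}$$

**Lemma 9 (Probability of fitting).** *In the No case, every pattern satisfies*
$$\Pr[\omega\text{ fits}]\le 2^{-2N/3}\,e^{o(N)}\prod_x\exp\!\Big(\tfrac23N_x\,|D_x/N_x|^3\Big),$$
*where the error term does not depend on $\omega$.*

*Proof.* Let $\pi_\ell$ be the fraction of the ports of literal $\ell$ that $\omega$ uses, and put $\mu_\ell=1-2\pi_\ell$. If $\ell$ is a literal of $x$, its used slots form a uniformly random subset of size $\pi_\ell N_x$.

Equivalently, use each slot independently with probability $\pi_\ell$, and condition on the total being $\pi_\ell N_x$. This total is a mode of the binomial distribution, so it has probability at least $1/(N_x+1)$. Passing to the unconditioned model therefore loses a factor of at most $\prod_x(N_x+1)^2=e^{o(N)}$.

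In that model the checks are independent. A check with literals $\ell_1,\ell_2,\ell_3$ is even with probability
$$\tfrac12(1+\mu_{\ell_1}\mu_{\ell_2}\mu_{\ell_3})\le\tfrac12\exp(\mu_{\ell_1}\mu_{\ell_2}\mu_{\ell_3}).$$

Write $\mu_{x+\sigma}=\alpha_x+(-1)^\sigma\beta_x$. Then $\alpha_x=-D_x/N_x$ and $|\beta_x|\le1$. Summing over the four sign triples of an equation cancels the mixed terms, so
$$\sum_{\text{checks}}\mu_{\ell_1}\mu_{\ell_2}\mu_{\ell_3}
=4k\sum_{\text{equations}}\Big(\alpha_{x_1}\alpha_{x_2}\alpha_{x_3}+(-1)^b\beta_{x_1}\beta_{x_2}\beta_{x_3}\Big).$$

By the AM–GM inequality, the $\alpha$-terms contribute at most
$$\tfrac{4k}3\sum_xd_x|\alpha_x|^3=\tfrac23\sum_xN_x|\alpha_x|^3.$$
The sum of the $\beta$-terms is multilinear, so it is maximised at a point with all $\beta_x=\pm1$. There it equals the number of satisfied equations minus the number of violated equations for some assignment. These terms thus contribute at most $4k\cdot2\varepsilon m=o(N)$. Since $M=2N/3$, the lemma follows. ∎

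**Lemma 10 (Soundness).** *Put $g=0.2335$ for $h\in\{12,18\}$ and $g=0.2005$ for $h=30$. In the No case, for large $k$, with probability at least $0.9$ every even cover has excess greater than $(1/6+g)N$.*

*Proof.* Take $z=1/4$ for $h\in\{12,18\}$ and $z=1/5$ for $h=30$. By (4), the failure probability is at most
$$z^{-gN}\sum_\omega z^{W(\omega)}\Pr[\omega\text{ fits}]. \tag{5}$$

Give a state of cost $c$ with $j$ ports the weight $z^cy^{j-1}$. Collect these weights in a matrix $A(y)$, whose row and column record whether the left and right links are used. For $S_{12}$ and $S_{18}$, the cost table gives
$$A(y)=\begin{pmatrix}z^3y+z^4/y&1+z^2\\1+z^2&z^2y+z^3/y\end{pmatrix}.$$
For $S_{30}$, the off-diagonal entries are again $1+z^2$, and both diagonal entries are $z^2(y+1/y)$.

Let $\lambda(y)$ be the largest eigenvalue of $A(y)$. The matrix is symmetric and positive, so the patterns of one chain have total weight $\mathbf 1^{\mathsf T}A(y)^k\mathbf 1\le2\lambda(y)^k$. Summing over the patterns $\omega_x$ on the chains of $x$, we get
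$$\sum_{\omega_x}z^{c(\omega_x)}y^{D_x}\le2^{N_x/k}\lambda(y)^{N_x}. \tag{6}$$

Next we bound the cubic term in Lemma 9. For $0\le a\le1$,
$$\tfrac23a^3\le\tfrac1{768}+\max\{0,(a-\tfrac18)\ln3\}.$$
This is clear for $a\le1/8$. On $[1/8,1]$ it follows from convexity and the values at the endpoints. Hence
$$\exp\!\Big(\tfrac23N_x|D_x/N_x|^3\Big)\le e^{N_x/768}\Big(1+3^{D_x-N_x/8}+3^{-D_x-N_x/8}\Big). \tag{7}$$

Set $y_0=z^{-1/2}$, so that $z^{W(\omega)}=\prod_xz^{c(\omega_x)}y_0^{D_x}$, and let
$$\Lambda=\max\{\lambda(y_0),\ 3^{-1/8}\lambda(3y_0),\ 3^{-1/8}\lambda(y_0/3)\}.$$
After inserting Lemma 9 and (7) into (5), the sum factors over the variables. Apply (6) at $y_0$, $3y_0$ and $y_0/3$. Since $\prod_x(3\cdot2^{N_x/k})=e^{o(N)}$, the failure probability is at most
$$\Big(z^{-g}\,e^{1/768}\,\Lambda\,2^{-2/3}\,e^{o(1)}\Big)^N. \tag{8}$$

Direct evaluation gives the following upper bounds.

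| Switch | $\lambda(y_0)$ | $\lambda(3y_0)$ | $\lambda(y_0/3)$ | $\Lambda$ | $z^{-g}$ |
|---|---|---|---|---|---|
| $S_{12},S_{18}$ | 1.1467 | 1.308 | 1.13 | 1.1467 | 1.3823 |
| $S_{30}$ | 1.1474 | 1.315 | 1.13 | 1.1474 | 1.3809 |

In the first row, $\lambda(2)=17(5+\sqrt{4105})/1024$. In the second, $\lambda(y)=1+(1+y+1/y)/25$. The column for $\Lambda$ uses $3^{1/8}>1.1472$.

As $e^{1/768}<1.0014$, both rows give
$$z^{-g}e^{1/768}\Lambda<1.58731<1.5874<2^{2/3}.$$
Since $N\ge6k$, the bound (8) is below $0.1$ for large $k$. ∎

### 3.5 Proof of the Main Bound

*Proof of Theorem 1.* By Lemma 6, the switches $S_{12},S_{18},S_{30}$ produce graphs in classes (a), (b), (c), respectively. The terminals are adjacent.

Combine (1)–(3) with Lemmas 8 and 10. With probability at least $0.9$, both $\mathrm{OPT}(G,s,t)$ and $\mathrm{tsp}(G)$ are at most $(h+5/6+o(1))N$ in the Yes case, and at least $(h+5/6+g-o(1))N$ in the No case. The ratio of these thresholds tends to $1+6g/(6h+5)$, and
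$$\frac{1.401}{77}>\frac1{55},\qquad\frac{1.401}{113}>\frac1{81},\qquad\frac{1.203}{185}>\frac1{154}.$$

For a large fixed $k$, an algorithm with one of the stated ratios would therefore distinguish the two cases of Theorem 4 with bounded error. This gives NP ⊆ BPP, which implies NP = RP [Ko]. ∎

### 3.6 Deterministic Form

We now enforce consistency in the usual way, with expanders. For fixed $k$ and every sufficiently large even $\nu$, there is a simple cubic graph on $\nu$ vertices with the following properties.

- It is Hamiltonian [RW].
- At least $\frac2{11}|X|$ edges leave every vertex set $X$ with $|X|\le\nu/2$ [Bo].
- It has at most $\nu/k$ cycles of length at most $k$ (see [Wo]).

Indeed, a random cubic graph has each property with probability tending to 1.

*Proof of Theorem 2.* Let $h\in\{12,18\}$, and let $L\ge k4^k$ be a sufficiently large multiple of $k$.

*Construction.* Create $L$ checks per sign triple, so that now $M=4Lm$. Replace each check by a triangle with one slot at each corner, and pad its sides in the same way as the rungs of $S_h$. A check now has 9 or 15 vertices.

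Every check has local excess at least 2, since either some side is unused or the three sides form a cycle. Local excess exactly 2 is attainable for every even set of used slots.

Give $x$ a total of $\nu_x=4Ld_x$ switches, so that now $N=3M$. Choose a graph $K_x$ as above on $\nu_x$ vertices. Its order is bounded by a constant, so exhaustive search finds it. Place the switches on its vertices so that the chains are consecutive $k$-vertex segments of a Hamilton cycle. Attach the backbone as before.

For half of the chords of this Hamilton cycle, identify the $x$-ports of the two end switches. For the other half, identify the $\bar x$-ports. Every switch retains one free port, and each literal has equally many free ports and slots.

Let $\bar G$ be the current graph with the backbone deleted and all switches and checks contracted. Wire the slots one at a time. Whenever possible, choose a free port of the correct literal at distance at least $k$ from the check in $\bar G$. Since $\bar G$ has maximum degree at most 4, this fails at most $4^k$ times per literal. As in Lemma 6, the final graph belongs to class (a) or (b).

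*Yes case.* Take the canonical paths, and extend them with local excess 2 in each check of a satisfied equation. The cycle components not contained in a check project to disjoint cycles of $\bar G$.

At most $(N+M)/k$ of these cycles are longer than $k$. At most $N/k$ of the others lie in the graphs $K_x$. In each remaining cycle, the last wired edge was a failure, and there are at most $N/k$ failures. Lemma 7 applies unchanged and gives an even cover of excess at most $(2+o(1))M$. By (1) and (2), the optimum is at most $(47+o(1))M$ for $h=12$, and at most $(71+o(1))M$ for $h=18$.

*No case.* Fix an even cover $F$. Call a switch *bad* if its state is not good, and let $a_x$ count the bad switches of $x$.

The two canonical states of a switch are complementary. So each boundary edge agrees with $F$ under exactly one value of $x$, which we call its *vote*. An edge joining two switches has the same vote at both ends. The four votes at a good switch agree. At a bad switch they split two against two.

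Colour each switch by the majority vote of its two links and its chord. Assign to $x$ the more frequent colour, and let $X_x$ be the set of switches of the other colour. An edge of $K_x$ leaving $X_x$ is either one of the $\nu_x/k$ omitted Hamilton-cycle edges or the unique outvoted edge at a bad switch. Hence
$$|X_x|\le\tfrac{11}2(a_x+\nu_x/k).$$

A port leading to a check can vote against the assignment only if its switch is bad or lies in some $X_x$. Every check of a violated equation has such a port, because $F$ uses an even number of its slots. Thus
$$(\tfrac12-\varepsilon)M\le\sum_x(|X_x|+a_x)\le\tfrac{13}2\sum_xa_x+O(M/k).$$
By Lemma 5,
$$\mathrm{exc}(F)\ge2M+2\sum_xa_x\ge\left(2+\tfrac2{13}-o(1)\right)M.$$
The ratios between the two cases tend to $1+2/611>307/306$ and $1+2/923>463/462$. ∎

## 4 The Held–Karp Gap on Cubic 2-Connected Graphs

The path Held–Karp LP assigns weights in $[0,1]$ to vertex pairs and minimises total weighted graph distance. The terminals must have degree 1 and all other vertices degree 2. Cuts separating $s$ from $t$ must have weight at least 1, and all other cuts weight at least 2.

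*Proof of Theorem 3.* Join $2r$ diamonds in a ring, and choose $s,t$ in opposite diamonds.

Give weight 1 to each edge of a Hamilton cycle $C$. At each terminal, subtract $1/2$ from its two edges on $C$ and add $1/2$ to the pair of its neighbours on $C$. The degree constraints hold, and the cost is at most $n$. A cut loses weight 1 for each terminal that it separates from both of these neighbours. Unless such a cut isolates that terminal, $C$ crosses it at least four times. So the weights are feasible, and $\mathrm{LP}\le n$.

Now take a spanning $s$–$t$ walk, and let $F$ be the spanning subgraph of edges used an odd number of times. One component of $F$ contains both terminals. Suppose the others are $c$ cycles and $i$ isolated vertices. Then $|E(F)|\ge n-1-i$, and connecting the components requires at least $2(c+i)$ further steps. The walk thus has length at least $n-1+2c+i$.

By parity, $F$ omits all edges between diamonds on one of the two arcs of the ring. Each of the $r-1$ diamonds inside that arc contributes at least 2 to $2c+i$. Hence $\mathrm{OPT}\ge5n/4-3$.

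The matching upper bound on the gap follows from $\mathrm{OPT}\le5n/4$ and $\mathrm{LP}\ge n-1$ [Hw]. ∎

## 5 Consequences and Open Problems

Assuming NP ≠ RP, the approximation threshold for graphic path TSP on simple 2-connected cubic graphs lies in $[82/81,\,5/4]$. By Theorem 3, a ratio below $5/4$ on this class cannot be proved by comparison with the Held–Karp value alone.

On 3-edge-connected cubic graphs, adjacent terminals always have $\mathrm{LP}=n-1$ [Hw]. So the hard instances of Theorem 1(c) all have the least possible LP value. Our results do not narrow Hwang's window $[9/8,5/4]$ for the integrality gap on that class.

**Removing the Randomness.** We do not know whether the constants of Theorem 1 hold assuming only P ≠ NP. Lemma 10 takes a union bound over patterns on the entire graph, and we see no way to replace it by a search over pieces of constant size.
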